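# Rank-Smoothness in Online Algorithms with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Azar, Panigrahi, and Touitou (2023) gave algorithms for online facility location and set cover whose competitive ratio, on the predicted part of a solution, depends on the *number* of wrongly predicted items. We show that this number can be replaced by the *cost of those items relative to the optimum*, which is never larger and can be arbitrarily smaller. Our guarantee, called *rank-smoothness*, holds item by item and accepts any ranking of the items as the prediction. It strengthens all three of their bounds. For facility location, our algorithm is also deterministic and improves the ratio on the unpredicted part from $O(\log n)$ to $O(\log n/\log\log n)$. We then obtain rank-smoothness for online Steiner tree, where one request may need both predicted and unpredicted items. The facility location and Steiner tree bounds are optimal up to constant factors.

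## 1 Introduction

A learning-augmented online algorithm receives a prediction before the input arrives. It should be nearly optimal if the prediction is right (*consistency*), retain the classical guarantee if it is wrong (*robustness*), and deteriorate gradually in between (*smoothness*). For a predicted solution $S$, Azar, Panigrahi, and Touitou [7] captured these goals in one inequality, which they named *discrete-smoothness*: for every feasible solution OPT,

$$\mathrm{ALG}\le O(f(s_\Delta))\cdot \mathrm{OPT}|_S+O(f(n))\cdot \mathrm{OPT}|_{\overline S}. \tag{1}$$

Here $f$ is the competitive ratio without predictions, $n$ is the instance size, and $s_\Delta=|S\setminus\mathrm{OPT}|$. The terms $\mathrm{OPT}|_S$ and $\mathrm{OPT}|_{\overline S}$ are the costs of the predicted and unpredicted parts of OPT.

The error $s_\Delta$ grows with the instance even when the quality of the predictor stays fixed. If the number of false positives is any fixed power of $n$ and $f$ is logarithmic, then (1) is just the worst-case bound. Moreover, a classifier usually produces scores, and (1) requires us to choose a threshold for them in advance.

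We address both issues. Let $U$ be the set of $m$ items (facilities, sets or edges), with costs $c_e\ge0$. A prediction is a *ranking*, that is, a chain $S_1\subseteq\dots\subseteq S_L=U$. Let $S(e)$ be the first set of the chain that contains $e$. Writing OPT for both a solution and its cost, define

$$\eta(T)=\sum_{u\in T\setminus \mathrm{OPT}}\min\Big\{1,\frac{c_u}{\mathrm{OPT}}\Big\},\qquad \eta_e=\eta(S(e)).$$

Thus $\eta_e$ is the relative cost of the false positives ranked at least as high as $e$. Let $\mathrm{OPT}_e$ be the part of the cost of OPT due to item $e$. We call an algorithm *rank-smooth* if, for every feasible OPT,

$$\mathrm{ALG}\le \sum_{e\in\mathrm{OPT}}O(f(\eta_e))\cdot\mathrm{OPT}_e. \tag{2}$$

A predicted set $S$ is the ranking $S\subseteq U$. Since $\eta(S)\le s_\Delta$ and $\eta(U)\le m$, Equation (2) implies discrete-smoothness, with the instance size measured by $m$. (Logarithms are base 2, and we read $\log s_\Delta$ as $\log(2+s_\Delta)$.)

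The improvement is unbounded. With unit costs, $1+\eta(S)$ is at most the inverse of the *precision* $|S\cap\mathrm{OPT}|/|S|$, whatever the size of the instance. For example, suppose OPT has $k$ items and $S$ contains them together with $k\log k$ others. For logarithmic $f$, both (1) and buying all of $S$ give the ratio $O(\log k)$, while (2) gives $O(\log\log k)$.

### 1.1 Our Results

Below, $n$ is the number of requests. For facility location and set cover, $n_e\le n$ is the number of requests that OPT assigns to item $e$. The algorithms know none of $n$, $n_e$ and $\eta_e$.

**Online Facility Location with Predictions.** The items are facility sites in a metric space. Each arriving client must be connected irrevocably to an open facility, at a cost equal to their distance. Here $\mathrm{OPT}_w$ is the opening cost $c_w$ plus the connection costs of the clients of $w$.

Meyerson [20] introduced the problem. Fotakis [12] showed that its competitive ratio is $\Theta(g(n))$, where $g(x):=\log(x+4)/\log\log(x+4)$. Almanza et al. [1] studied predicted facilities under uniform costs. For nonuniform costs, [7, Theorems 1.1 and 1.2] give randomized algorithms with coefficient $O(\log s_\Delta)$ on $\mathrm{OPT}|_S$, and $O(\log n)$ or $O(\log m)$ on $\mathrm{OPT}|_{\overline S}$.

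**Theorem 1.1.** *Online nonuniform facility location with a predicted ranking has a deterministic algorithm such that, for every solution* OPT,
$$\mathrm{ALG}\le O(1)\sum_{w\in\mathrm{OPT}}\min\{\log(2+\eta_w),\,g(n_w)\}\cdot\mathrm{OPT}_w .$$

Even for a single predicted set, this improves both theorems of [7]:

- The count $s_\Delta$ becomes $\eta(S)$, and $m$ becomes $\eta(U)$.
- The factor $\log n$ becomes $O(\log n/\log\log n)$, and depends only on the size of each cluster.
- One deterministic algorithm achieves all of these bounds.

**Online Set Cover with Predictions.** The items are sets, and each arriving element must be covered. Alon et al. [3] obtained the ratio $O(\log m\log n)$, and Bamas et al. [8] incorporated predictions. In [7, Theorem 1.3], the two coefficients are $O(\log s_\Delta\log n)$ and $O(\log m\log n)$. We improve both factors of each.

**Theorem 1.2.** *Online set cover with a predicted ranking has a randomized algorithm such that, for every solution* OPT,
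$$\mathbb E[\mathrm{ALG}]\le O(1)\sum_{e\in\mathrm{OPT}}\big(1+\log(1+\eta_e)\log(2+n_e)\big)\,c_e .$$

**Online Steiner Tree with Predictions.** The items are the edges of a connected graph, and each arriving terminal must be connected to a given root. The classical ratio is $\Theta(\log n)$ [15]. The combination theorem of [7, Theorem 2.5] partitions the *requests*, and gives the better ratio to those served entirely within $S$. It therefore does not yield (1) here, because every terminal's path might contain one very cheap unpredicted edge.

**Theorem 1.3.** *Online Steiner tree with a predicted ranking has a deterministic algorithm such that, for every solution* OPT,
$$\mathrm{ALG}\le O(1)\sum_{e\in\mathrm{OPT}}\log\big(2+\min\{\eta_e,n\}\big)\,c_e .$$

To our knowledge, even (1) was not previously known for this problem.

**Lower Bounds.** Theorems 1.1 and 1.3 are tight even when different parts of the solution have different errors.

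**Theorem 1.4.** *Fix $a_1,\dots,a_k\ge0$ and $b_1,\dots,b_k\ge1$. For each problem below, there are an instance, a ranking and a distribution over inputs with the stated properties.*

1. *Facility location: each input has a solution with facilities $w_1,\dots,w_k$, where $\mathrm{OPT}_{w_i}\in[1,2]$, $\eta_{w_i}\le a_i$ and $n_{w_i}\le b_i$. Every online algorithm has expected cost $\Omega(\sum_i\min\{\log(2+a_i),g(b_i)\})$.*
2. *Steiner tree: each input has a solution made of $k$ paths of cost 1, where path $i$ contains at most $b_i$ terminals and its edges have $\eta_e\le a_i$. Every online algorithm has expected cost $\Omega(\sum_i\log(2+\min\{a_i,b_i\}))$.*

### 1.2 Our Techniques: A Framework for Rank-Smooth Algorithms

The framework of [7] merges an algorithm for $S$ with an algorithm for $U$. We instead run a single algorithm that takes a *prior* $p\in[0,1]^U$. It may spend $O(\sum_e p_ec_e)$ outright, and in return its ratio on each item $e\in\mathrm{OPT}$ must depend only on $1/p_e$.

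For a budget $M>0$, we derive a prior from the ranking:

$$P_e=\sum_{u\in S(e)}\min\{c_u,M\},\qquad p^M_e=\begin{cases}\min\{1,(M/P_e)^2\}&\text{if }c_e\le M,\\0&\text{otherwise,}\end{cases}\tag{3}$$

where $M/0=\infty$. This prior has total cost at most $2M$, however long the ranking is. The budget is found by doubling, as in the reduction from $|S|$ to $s_\Delta$ in [7].

Most of the work is in designing algorithms that use a prior. For set cover, we start the multiplicative updates of [3] from $p$; nonuniform starting weights are a standard idea in online learning [19]. For the two metric problems, we need integral solutions with no further loss. The obstacle is that the same fractional mass could be charged at many distance scales. Whenever we charge some mass, we therefore also buy items near the places where it is concentrated. A packing lemma, common to both problems, then bounds the total charge.

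**Related Work.** Predictions of the requests, rather than of the solution, are studied in [4, 6, 22]. Other models provide a suggestion with each request [5, 13, 16], a dual solution [11], or a sample of the input [14]. Their guarantees are incomparable to ours. Lattanzi, Panigrahi, and Svensson [17] gave the first online rounding algorithms for facility location. Our Lemma 3.2 is essentially such a rounding for uniform costs, and we do not claim its statement as new. For unweighted set cover, Buchbinder and Naor [9] refined the factor $\log n$ to $\log(n/\mathrm{OPT})$.

## 2 The Framework

**Covering problems.** We use two properties shared by all three problems. Solutions for two request sequences can be united at no more than the sum of their costs. Also, a solution for a sequence gives a solution of no greater cost for each subsequence.

**Algorithms with priors.** A *bill* for an algorithm is an upper bound on its expected cost that can be computed deterministically from the prior and the requests so far. A deterministic algorithm can use its cost as its bill.

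**Definition 2.1.** For each input $Q$ and solution OPT of $Q$, let $\Phi=\Phi_{Q,\mathrm{OPT}}$ be a coordinatewise nonincreasing function of $(p_e)_{e\in\mathrm{OPT}}$. An algorithm is *$\Phi$-bounded with constant $K$* if, for every prior $p$ that is positive on OPT, its bill when run on any subsequence of $Q$ is at most $K(\sum_{e\in U}p_ec_e+\Phi(p))$.

Given such an algorithm $A$, the framework is as follows.

> **Algorithm 1: The ranking framework**
>
> 1. While each arriving request has a solution of cost 0, use that solution. At the first request that has none, set $M$ to the optimal cost of serving that request alone, and create a copy of $A$ with prior $p^M$.
> 2. For this and each later request $q$: while passing $q$ to the current copy would raise its bill above $3KM$, double $M$ and create a fresh copy with prior $p^M$. Then pass $q$ to the current copy and make that copy's purchases.

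A copy that receives no request buys nothing. If some solution has cost 0, then Algorithm 1 pays 0, so we assume $\mathrm{OPT}>0$ throughout.

**The Main Theorem.**

**Theorem 2.2.** *Let $A$ be $\Phi$-bounded with constant $K$. For every ranking, input and solution* OPT, *Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}]\le 12K\max\{\mathrm{OPT},\Phi(\pi)\},\qquad\text{where }\pi_e=(1+\eta_e)^{-2}.$$
*It is deterministic if $A$ is.*

*Proof.* Lay out consecutive intervals of lengths $\min\{c_e,M\}$ on $[0,\infty)$, in the order of the ranking. The interval of $e$ lies in $[0,P_e]$. Hence
$$\sum_e p^M_ec_e\le\int_0^\infty\min\{1,M^2/t^2\}\,dt=2M .$$
Let $M^*=\max\{\mathrm{OPT},\Phi(\pi)\}$, and suppose $M\ge M^*$. Every $e\in\mathrm{OPT}$ has $c_e\le M$ and $P_e/M\le1+\eta_e$, so $p_e^M\ge\pi_e$. The bill of the copy with budget $M$ is therefore always at most $K(2M+\Phi(\pi))\le3KM$, and this copy is never replaced.

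The first budget is at most OPT, so the last is at most $2M^*$, and the budgets sum to at most $4M^*$. The requests passed to each copy do not depend on random choices. Each copy thus has expected cost at most $3K$ times its budget. □

**Filtering.** Both metric algorithms use the following standard procedure (see [21]). We write $d$ for distance, $B(x,r)$ for a closed ball, and $|\mu|$ for the total mass of a measure; also $d(x,\emptyset)=\infty$. Given finitely many points $v$ with radii $r(v)$, *$\gamma$-filtering* scans them by nondecreasing radius and adds $v$ to an initially empty set $Z$ if $d(v,Z)>\gamma r(v)$. By construction:

- **(F1)** Every $v$ has some $z\in Z$ with $d(v,z)\le\gamma r(v)$ and $r(z)\le r(v)$.
- **(F2)** Distinct $z,z'\in Z$ satisfy $d(z,z')>\gamma\max\{r(z),r(z')\}$.

## 3 Online Facility Location

This section presents the algorithm behind Theorem 1.1.

**Theorem 3.1.** *Facility location has a deterministic $\Phi$-bounded algorithm, with an absolute constant, for*
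$$\Phi(p)=\sum_{w\in\mathrm{OPT}}\min\{\log(2/p_w),\,g(n_w)\}\cdot\mathrm{OPT}_w .$$

### 3.1 The Algorithm

The algorithm serves each client greedily and then invests a proportional amount in two ways. Both use the operation $\mathrm{Open}(z,t)$, which opens the facility nearest to $z$ among those of cost at most $t$, if there is one.

**Centers.** The first investment follows the clients. As in [20], opening costs are grouped by powers of two. For each integer $j$, we keep a measure $\mu_j$ and a set $Z_j$ of *centers*, using the following lemma (proved in Appendix A).

**Lemma 3.2.** *Suppose point masses are added online to a measure $\mu$, initially zero. One can deterministically maintain a growing set $Z$ such that $|Z|\le2|\mu|$, and $d(w,Z)\le21r$ whenever $\mu(B(w,r))\ge1$.*

**Hubs.** The second investment follows the prior, which we view as a measure on the sites. For a site $v$ and an integer $i\ge0$, let
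$$r_i(v)=\min\{r: p(B(v,r))\ge2^{-i}\}.$$
Let $N_i$ be the result of 2-filtering the sites with radii $r_i$; these sets are density nets in the sense of [10]. If $p(U)<2^{-i}$, set $r_i=\infty$ and $N_i=\emptyset$. We need only the levels up to the maximum of $\lceil\log(1/p_v)\rceil$ over sites with $p_v>0$.

A *hub* is a pair $(i,z)$ with $i\ge1$ and $z\in N_i$. Each hub has an account, initially 0. The accounts play the role of the counters that [7] places on a random tree embedding.

> **Algorithm 2: Facility location with a prior**
>
> *Initialization.* For each $z\in N_0$, open the cheapest facility in $B(z,r_0(z))$.
>
> *Upon client $q$*, with $F$ the set of open facilities:
> 1. Serve $q$ in the cheapest way, at cost $y_q=\min\{d(q,F),\min_v(c_v+d(q,v))\}$. If $y_q=0$, stop.
> 2. If $B(q,y_q/8)$ contains a site, let the *class* of $q$ be the least integer $j$ such that this ball contains a site of cost at most $2^j$. Add mass $y_q/2^j$ at $q$ to $\mu_j$, and call $\mathrm{Open}(z,2^j)$ for every new center $z\in Z_j$.
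> 3. If some hub $(i,z)$ has $d(q,z)\le y_q/8$, choose one with least $i$ and add $y_q$ to its account $a$. If $\lfloor\log a\rfloor$ has increased, call $\mathrm{Open}(z,2^{\lfloor\log a\rfloor})$.

Every site in $B(q,y_q/8)$ costs at least $7y_q/8$, by the definition of $y_q$. So the class is well defined, and a client of class $j$ has $y_q\le\frac87 2^j$. The analysis is in Appendix B.

## 4 Online Set Cover

**Theorem 4.1.** *Set cover has a randomized $\Phi$-bounded algorithm, with constant 1, for*
$$\Phi(p)=\sum_{e\in\mathrm{OPT}}c_e\Big(1+\big(2+\ln(1+n_e)\big)\ln(1/p_e)\Big).$$

**The Algorithm.** We use multiplicative updates and threshold rounding [2, 3]. The updates for an element stop once their duration covers the expected cost of repairing a rounding failure. Let $\kappa_q$ be the cost of the cheapest set containing $q$.

> **Algorithm 3: Set cover with a prior**
>
> *Initialization.* Set $x=p$ and draw independent uniform thresholds $\theta_e\in[0,1]$. Throughout, buy $e$ as soon as $x_e\ge\theta_e$.
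>
> *Upon element $q$:*
> 1. Set $y_q=0$. Until some $e\ni q$ has $x_e=1$, or $y_q\ge\kappa_q\exp(-\sum_{e\ni q}x_e)$, raise $y_q$ at rate 1 and each $x_e$ with $e\ni q$ at rate $x_e/c_e$.
> 2. If $q$ is uncovered, buy the cheapest set containing it.

If $\kappa_q=0$, Step 1 stops at once, so there is no division by zero.

**Analysis.**

*Proof of Theorem 4.1.* The variables $x$ and $y$ are deterministic, and the threshold purchases have expected cost $\sum_ec_ex_e$. While Step 1 runs with $y_q=y$, this sum grows at rate $\sum_{e\ni q}x_e<\ln(\kappa_q/y)$. Integrating, it grows by at most $y_q(1+\ln(\kappa_q/y_q))$.

Step 2 makes a purchase with probability at most $\prod_{e\ni q}(1-x_e)$. By the stopping rule, its expected cost is at most $y_q$. We may therefore take the bill to be
$$\sum_ep_ec_e+\sum_{q:\,y_q>0}y_q\big(2+\ln(\kappa_q/y_q)\big).$$

Fix $e\in\mathrm{OPT}$ with $c_e>0$; the elements of zero-cost sets contribute nothing. Since $x_e=p_e\exp(\sum_{q\in e}y_q/c_e)\le1$, we have $\sum_{q\in e}y_q\le c_e\ln(1/p_e)$. With $N=1+n_e$, each $q\in e$ satisfies
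$$y_q\ln\frac{\kappa_q}{y_q}=y_q\ln N+y_q\ln\frac{\kappa_q}{Ny_q}\le y_q\ln N+\frac{c_e}{N}.$$
The at most $n_e$ elements assigned to $e$ thus contribute at most $c_e+(2+\ln N)c_e\ln(1/p_e)$. Summing over $e$ completes the proof. □

## 5 Online Steiner Tree

**Theorem 5.1.** *Steiner tree has a deterministic $\Phi$-bounded algorithm, with an absolute constant, for*
$$\Phi(p)=\sum_{e\in\mathrm{OPT}}c_e\big(1+\log\min\{1/p_e,n\}\big).$$

**Preliminaries.** Buy and contract the edges of cost 0. View each remaining edge $e$ as a segment of length $c_e$, and extend the shortest-path metric $d$ to all points of these segments. Integrals are with respect to length, and "vertex" always means a vertex of the graph.

The algorithm keeps a connected subgraph $T$, initially the root. It also keeps a piecewise constant function $x$, initially equal to $p_e$ on each edge $e$. We call $\int x$ the *volume*.

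Consider a ball $H=B(t,\rho)$ around a vertex $t$, with $\rho>0$, that does not contain the root. An *exit path* is a simple path from $t$ that ends at its first point at distance $\rho$ from $t$. Cut $H$ into finitely many pieces at the vertices, the breakpoints of $x$, and the points at distance $\rho$ from $t$. For a distribution $\mathcal D$ on the finitely many exit paths, let $\phi$ give the probability that each piece is used. The minimax theorem yields

$$v:=\min_{\mathcal D}\int_H(\phi-x)^+=\max_{\lambda}\Big(\min_{P}\int_P\lambda-\int_H\lambda x\Big).\tag{4}$$

Here $\lambda$ assigns a value in $[0,1]$ to each piece, and $P$ ranges over exit paths. Indeed, both sides are the value of the bilinear game with payoff $\int_H\lambda(\phi-x)$. The left side is a minimum-cost flow problem.

**The Algorithm.** If $v$ is large, then $\lambda$ gives a multiplicative update, in the spirit of [2], that makes progress on OPT. If $v$ is small, then $x$ almost supports a unit flow out of $H$, and we connect the places that this flow often visits.

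> **Algorithm 4: Steiner tree with a prior**
>
> *Upon terminal $t\notin T$:*
> 1. Set $\rho=d(t,T)/20$ and $H=B(t,\rho)$. Add to $T$ a shortest path from $t$ to $T$. Find optimal $\mathcal D$ and $\lambda$ in (4).
> 2. (*Learning round.*) If $v>\rho/8$, set $x\leftarrow(1+\lambda)x$ on $H$.
> 3. (*Buying round.*) Otherwise, set $x\leftarrow\max\{x,\phi\}$ on $H$. For each vertex $u$, let $R(u)$ be the least $R$ with $\Pr_{P\sim\mathcal D}[d(u,P)\le R]\ge1/16$. Obtain $Z$ by 8-filtering the vertices with radii $R$, scanning $t$ first (note that $R(t)=0$). Add to $T$ a minimum spanning tree of $(Z,d)$, realized by shortest paths.

The analysis is in Appendix C.

## 6 Discussion

For three covering problems, we showed that the price of a prediction is governed by the relative cost of its false positives, separately for each item of the solution. The hypothesis of Theorem 2.2 differs from that of [7, Theorem 2.5]. We strengthen all three applications of that theorem, but we do not show that its hypothesis alone implies rank-smoothness.

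For set cover, Levin [18] proved a randomized lower bound of $\Omega(\log n\log m/(\log\log n+\log\log m))$ when $\log^2n\le m\le2^n$. So the product of logarithms in Theorem 1.2 is nearly necessary in the worst case, but we do not prove an analogue of Theorem 1.4 for this problem.

## References

[1] M. Almanza, F. Chierichetti, S. Lattanzi, A. Panconesi, G. Re. Online facility location with multiple advice. NeurIPS 2021.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. A general approach to online network optimization problems. *ACM Trans. Algorithms*, 2006.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.

[4] A. J. Ameli, L. Sanità, M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032.

[5] K. Anand, R. Ge, A. Kumar, D. Panigrahi. Online algorithms with multiple predictions. ICML 2022.

[6] Y. Azar, D. Panigrahi, N. Touitou. Online graph algorithms with predictions. SODA 2022.

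[7] Y. Azar, D. Panigrahi, N. Touitou. Discrete-smoothness in online algorithms with predictions. NeurIPS 2023.

[8] É. Bamas, A. Maggiori, O. Svensson. The primal-dual method for learning augmented algorithms. NeurIPS 2020.

[9] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.

[10] T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. ESA 2006.

[11] C. Coester, A. Tudose, A. Turoczy. Learning-augmented online minimization with dual predictions. arXiv:2606.05380.

[12] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 2008.

[13] D. Fotakis, E. Gergatsouli, T. Gouleakis, N. Patris, T. Tolias. Improved bounds for online facility location with predictions. arXiv:2107.08277.

[14] A. Hebbar, R. Kumar, R. Levin, J. Naor, D. Panigrahi. Online algorithms with a sample: tight bounds and adversarial robustness. arXiv:2609.21889.

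[15] M. Imase, B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 1991.

[16] S. H.-C. Jiang, E. Liu, Y. Lyu, Z. G. Tang, Y. Zhang. Online facility location with predictions. ICLR 2022.

[17] S. Lattanzi, D. Panigrahi, O. Svensson. Online rounding and learning augmented algorithms for facility location. ICLR 2026.

[18] R. Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610.

[19] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.

[20] A. Meyerson. Online facility location. FOCS 2001.

[21] D. Shmoys, É. Tardos, K. Aardal. Approximation algorithms for facility location problems. STOC 1997.

[22] C. Xu, B. Moseley. Learning-augmented algorithms for online Steiner tree. AAAI 2022.

## A The Packing Lemma

**Lemma A.1.** *Let $\mu$ be a finite measure on a metric space. For $i=1,\dots,k$, let $H_i=B(x_i,r_i)$, let $z_i\in H_i$, and let $\nu_i\le\mu$ be a measure supported on $H_i$. Suppose that for all $i<j$,*
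$$d(x_j,z_i)>10r_j\qquad\text{and}\qquad\nu_i(B(x_j,2r_j))\le|\nu_j|/2 .$$
*Then $\sum_i|\nu_i|\le2|\mu|$.*

*Proof.* Process the indices from $k$ down to 1. We maintain a set of *active* indices whose doubled balls $B(x_j,2r_j)$ cover all balls processed so far.

The *children* of $i$ are the active indices $j$ whose doubled ball meets $H_i$. A child satisfies $10r_j<d(x_j,z_i)\le2r_j+2r_i$, so $4r_j<r_i$. Its doubled ball therefore lies in $B(x_i,2r_i)$. Deactivating the children and activating $i$ preserves the invariant.

The part of $H_i$ that lies in later balls is covered by the doubled balls of the children of $i$. Hence
$$\mu\Big(H_i\setminus\bigcup_{j>i}H_j\Big)\ge|\nu_i|-\sum_{j\text{ child of }i}|\nu_j|/2 .$$
The sets on the left are disjoint, and each index is a child at most once. Summing over $i$ proves the lemma. □

*Proof of Lemma 3.2.* After each arrival, repeat the following step while some point $x$ in the support of $\mu$ and some $r\ge0$ satisfy $\mu(B(x,r))\ge1$ and $d(x,Z)>10r$. Let $\nu$ be the restriction of $\mu$ to $B(x,r)$, scaled to mass 1. Add to $Z$ a point $z$ in the support of $\nu$ that minimizes
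$$\sigma(z)=\min\{s:\nu(B(z,s))>1/2\}.$$
(A similar majority rule appears in [12].) Each step adds a new support point, so the loop ends.

At that time, any ball $B(w,r)$ of mass at least 1 contains a support point $x$, and $\mu(B(x,2r))\ge1$. Thus $d(x,Z)\le20r$ and $d(w,Z)\le21r$.

To bound $|Z|$, apply Lemma A.1 to all steps so far, in order. For $i<j$, we have $d(x_j,z_i)>10r_j$ by construction. Suppose that $\nu_i(B(x_j,2r_j))>1/2$. A support point of $\nu_i$ in this ball had $\sigma\le4r_j$ in step $i$, so $\nu_i(B(z_i,4r_j))>1/2$. The two balls then intersect, which gives $d(x_j,z_i)\le6r_j$, a contradiction. Hence $|Z|=\sum_i|\nu_i|\le2|\mu|$. □

## B Analysis of Algorithm 2

**Lemma B.1.** *Algorithm 2 costs at most $\sum_vp_vc_v+5\sum_qy_q$.*

*Proof.* The balls used in the initialization are disjoint by (F2), and each has prior mass at least 1. Their cheapest facilities thus cost at most $\sum_vp_vc_v$ in total. Step 1 costs $\sum_qy_q$. Step 2 costs at most $\sum_j2^j|Z_j|\le2\sum_qy_q$, by Lemma 3.2. In Step 3, the budgets used by a hub are distinct powers of two that do not exceed its final account, so they sum to at most twice that account. □

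Fix a site $w$. We first show that the clients near $w$ spend only $O(c_w)$ at each scale.

**Lemma B.2.** *Let $b\ge2$ and $Y>0$. The clients $q$ with $Y/b<y_q\le Y$ and $d(q,w)\le y_q/(64b)$ satisfy $\sum y_q\le9c_w$.*

*Proof.* These clients lie within $\rho=Y/(64b)$ of $w$. Each has a class $j$ with $2^j<2c_w$, because $w\in B(q,y_q/8)$. Fix $j$, and let $q$ be the last of these clients with class $j$.

Suppose the earlier ones of class $j$ have total $y$-value at least $2^j$. Then $\mu_j(B(w,\rho))\ge1$ before $q$ arrives, so some existing center $z\in Z_j$ has $d(q,z)\le22\rho$. Let $v\in B(q,y_q/8)$ be a site of cost at most $2^j$. The call $\mathrm{Open}(z,2^j)$ opened a facility within $d(z,v)$ of $z$. Therefore
$$y_q\le d(q,z)+d(z,v)\le44\rho+y_q/8 .$$
This gives $y_q<64\rho=Y/b$, a contradiction.

So class $j$ contributes at most $(1+\frac87)2^j$. The sum over all $j$ with $2^j<2c_w$ is at most $\frac{60}{7}c_w$. □

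Now let $R$ be any set of clients, and let $C=\sum_{q\in R}d(q,w)$.

**Lemma B.3.** *If $1\le|R|\le N$, then $\sum_{q\in R}y_q\le O(g(N))\cdot(c_w+C)$.*

*Proof.* Let $b=2+\sqrt{\log N}$. The clients with $y_q<64b\,d(q,w)$ contribute at most $64bC$. The others have $y_q\le2c_w$, since $y_q\le c_w+d(q,w)$. Among them, those with $y_q\le2c_w/N$ contribute at most $2c_w$. The rest are covered by $\lceil\log_bN\rceil$ applications of Lemma B.2. Both $b$ and $\lceil\log_bN\rceil$ are $O(g(N))$. □

**Lemma B.4.** *If $p_w>0$ and $h=\lceil\log(1/p_w)\rceil$, then $\sum_{q\in R}y_q\le128C+49h\,c_w$.*

*Proof.* Call $q$ *close* if $y_q>0$ and $d(q,w)\le y_q/128$. The other clients contribute at most $128C$.

Write $r_i=r_i(w)$, so that $r_0\ge r_1\ge\dots\ge r_h=0$. If $r_0$ is finite, then by (F1) the initialization opens a facility within $3r_0$ of $w$. Thus every close client has $y_q\le4r_0$, and also $y_q\le2c_w$. For a close client $q$, let $i\le h$ be the least index with $r_i<y_q$.

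*Case 1: $y_q\le32r_i$.* Then $i<h$ and $y_q\in(r_i,32r_i]$. Each such interval is covered by five applications of Lemma B.2 with $b=2$. These clients contribute at most $45h\,c_w$.

*Case 2: $y_q>32r_i$.* Then $i\ge1$ and $y_q\le r_{i-1}$. By (F1), some point of $N_i$ is within $2r_i+y_q/128<y_q/8$ of $q$. So $q$ pays a hub $(k,z)$ with $1\le k\le i$, and
$$d(w,z)\le y_q/8+y_q/128<r_{k-1}/2 .$$

For each $k$, at most one $z\in N_k$ satisfies $d(w,z)<r_{k-1}/2$. To see this, suppose that $z$ and $z'$ both do, and let $D=\max\{d(w,z),d(w,z')\}$. By (F2), the balls $B(z,r_k(z))$ and $B(z',r_k(z'))$ are disjoint and have radii below $d(z,z')/2\le D$. Hence $p(B(w,2D))\ge2\cdot2^{-k}$. This means $r_{k-1}\le2D$, a contradiction.

The clients of Case 2 therefore pay at most $h$ different hubs. Suppose a close client $q$ pays a hub at $z$ whose account is already at least $2c_w$. That hub has called Open with a budget of at least $c_w$, so a facility is open within $d(z,w)$ of $z$. Then $y_q\le2d(q,z)+d(q,w)<y_q$, which is impossible. As each payment is at most $2c_w$, close clients pay each hub at most $4c_w$. Case 2 thus contributes at most $4h\,c_w$. □

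*Proof of Theorem 3.1.* For each $w\in\mathrm{OPT}$, let $R$ consist of the clients of the given subsequence that OPT assigns to $w$. If $R\neq\emptyset$, apply the better of Lemma B.3 (with $N=n_w$) and Lemma B.4, noting that $c_w+C\le\mathrm{OPT}_w$. Sum over $w$ and use Lemma B.1. □

## C Analysis of Algorithm 4

Let $\Lambda$ be the sum of the radii $\rho$ over the learning rounds. We charge $\Lambda$ to OPT, and the buying rounds to the volume.

**Lemma C.1.** *With $\Phi$ as in Theorem 5.1, $\Lambda\le9\Phi(p)$.*

*Proof.* In a learning round, define the *load* of a point of $H$ to be $\lambda$ if $x<1$ there before the update. All other points have load 0. The path in OPT from $t$ to the root begins with an exit path $P$. By (4),
$$\int_{\mathrm{OPT}}\text{load}\ \ge\int_P\lambda(1-x)\ \ge\int_P\lambda-\int_H\lambda x\ >\ \rho/8 .\tag{5}$$

The rounds with $\rho\le\mathrm{OPT}/n$ contribute at most $\mathrm{OPT}\le\Phi(p)$ to $\Lambda$. The other rounds have $\rho\in(\mathrm{OPT}/n,\mathrm{OPT}]$. We bound their total load at a point of an edge $e\in\mathrm{OPT}$ in two ways, ignoring the finitely many breakpoints.

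First, $x$ never decreases, and a load of $\lambda$ multiplies it by $1+\lambda\ge2^\lambda$. It starts at $p_e$ and is below 1 just before the last positive load. So the total load is at most $1+\log(1/p_e)$.

Second, suppose the balls of rounds $i<j$ both contain the point. Since $t_i\in T$ in round $j$, we have $20\rho_j\le d(t_i,t_j)\le\rho_i+\rho_j$, and so $\rho_j\le\rho_i/19$. The point therefore lies in at most $1+\log n$ of the balls under consideration, and each gives it load at most 1.

Summing (5) now shows that these rounds contribute at most $8\Phi(p)$. □

**Lemma C.2.** *Consider a buying round whose spanning tree has cost $W$. There is a measure $\nu$ on $H$, with density at most $\phi$, such that:*

1. *$|\nu|\ge\max\{\rho,W/128\}$;*
2. *$\nu(B(u,2r))\le r/2$ for every vertex $u$ and every $r>0$ with $d(u,Z)\ge20r$.*

*Proof.* For $s>0$, an *$s$-cluster* is a connected component of the graph on $Z$ that joins pairs at distance at most $4s$. On each exit path $P$, we mark two types of points.

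- Type 1: for each $s\in[0,\rho]$, the first point of $P$ at distance $s$ from $t$.
- Type 2: for each $s>0$ and each $s$-cluster $\Gamma$, the first point of $P$ at distance exactly $s$ from $\Gamma$, if one exists.

Call $s$ the *level* of the mark. Distinct $s$-clusters are more than $4s$ apart. So a type 2 mark of level $s$ is at distance exactly $s$ from $Z$, and two such marks are more than $2s$ apart.

Along every edge, $d(\cdot,t)$ and $d(\cdot,Z)$ are piecewise linear with slopes $\pm1$. The marks of each type therefore form a finite union of intervals. Their length within a region equals the integral over $s$ of the number of level-$s$ marks of that type in the region. Define $\nu(A)$ as the expected length of the marked part of $P\cap A$, for $P\sim\mathcal D$. Its density is at most $\phi$.

*Property 1.* The type 1 marks have length $\rho$ on every path.

For type 2, let $N(s)$ be the number of $s$-clusters. By Kruskal's algorithm, $\int_0^\infty(N(s)-1)\,ds=W/4$. Suppose an $s$-cluster avoids $t$ and contains some $z$ with $R(z)\le s$. The path $P$ starts more than $4s$ from this cluster, and comes within $s$ of it with probability at least $1/16$. In that event the cluster produces a mark. The number of such clusters is at least $N(s)-1-|\{z\in Z:R(z)>s\}|$. Integrating over $s$,
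$$|\nu|\ge\frac1{16}\Big(\frac W4-\sum_{z\in Z}R(z)\Big).$$
Root the spanning tree at $t$. By (F2), the edge from each $z\ne t$ to its parent is longer than $8R(z)$. Since $R(t)=0$, we get $\sum_zR(z)\le W/8$, and so $|\nu|\ge W/128$.

*Property 2.* By (F1), $R(u)\ge d(u,Z)/8>2r$. So $P$ meets $B(u,2r)$ with probability below $1/16$.

On this ball, each of $d(\cdot,t)$ and $d(\cdot,Z)$ ranges over an interval of length at most $4r$. There is at most one type 1 mark per level. Type 2 marks in the ball have level $s\ge18r$, and two marks of that level are more than $2s>4r$ apart. So the ball also contains at most one type 2 mark per level. The marked length in the ball is thus at most $8r$, and $\nu(B(u,2r))\le8r/16$. □

*Proof of Theorem 5.1.* Let $\mu$ be the measure whose density is the final $x$. Number the buying rounds in order, and let $\nu_i$ be the measure of Lemma C.2 for round $i$. Step 3 ensures that $\nu_i\le\mu$.

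For $i<j$, the set $Z_i$ contains $t_i$ and lies in $T$ before round $j$. Hence $d(t_j,Z_i)\ge20\rho_j$, and Lemma C.2 gives
$$\nu_i(B(t_j,2\rho_j))\le\rho_j/2\le|\nu_j|/2 .$$
Lemma A.1, with $x_i=z_i=t_i$ and $r_i=\rho_i$, now shows that $V:=\sum_i|\nu_i|\le2|\mu|$.

A learning round adds volume $\int_H\lambda x\le\min_P\int_P\lambda\le\rho$, since $v>0$ and some exit path has length $\rho$. Buying round $i$ adds volume at most $\rho_i/8\le|\nu_i|/8$. Therefore
$$V\le2\Big(\sum_ep_ec_e+\Lambda+\frac V8\Big),\qquad\text{so}\qquad V\le\frac83\Big(\sum_ep_ec_e+\Lambda\Big).$$
A learning round costs $20\rho$, and buying round $i$ costs at most $20\rho_i+W_i\le148|\nu_i|$. The total cost is at most $20\Lambda+148V$, and Lemma C.1 completes the proof. □

## D Proofs of Theorems 1.1, 1.2 and 1.3

Apply Theorem 2.2 to the algorithms of Theorems 3.1, 4.1 and 5.1, respectively. In each case $\Phi(\pi)\ge\mathrm{OPT}$, so the expected cost is $O(\Phi(\pi))$. Substituting $\log(1/\pi_e)=2\log(1+\eta_e)$ gives the three stated bounds. □

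## E Proof of Theorem 1.4

We combine $k$ independent gadgets, based on the constructions of Fotakis [12] and of Imase and Waxman [15]. Gadget $i$ has a depth $h_i\ge0$. Items are ranked by the depth of their gadget, smallest first. The gadgets are played one after another, and a gadget of depth $h$ has rounds $s=0,\dots,h$.

**Facility location.** Let $h_i$ be the largest integer $h$ with $2^{h+1}-2\le a_i$ and $(h+1)^{h+1}\le b_i$. Then $h_i+1=\Omega(\min\{\log(2+a_i),g(b_i)\})$.

A gadget is a complete binary tree of depth $h$ in which the edges entering depth $s$ have length $(h+1)^{-s}$. Every node is a site of cost 1, and the roots of different gadgets are at distance 1. Choose a uniformly random root-to-leaf path $v_0,\dots,v_h$. Round $s$ releases $(h+1)^s$ clients at $v_s$. Let $G_s$ be the subtree of $v_s$.

OPT opens $v_h$ in each gadget and pays at most $1/h$ for connections in each round $s<h$. Thus $\mathrm{OPT}_{w_i}\in[1,2]$ and $n_{w_i}\le b_i$. At most $k(2^{h_i+1}-2)$ false positives are ranked at least as high as $w_i$, and $\mathrm{OPT}\ge k$, so $\eta_{w_i}\le a_i$.

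By the end of round $s$, the algorithm either owns a facility in $G_s$ or has paid at least 1 for connections in that round.

**Steiner tree.** Let $h_i=\lfloor\log\min\{1+a_i,b_i\}\rfloor$. A gadget starts as one edge of length 1 from the common root. In each of $h$ steps, every edge is replaced by two parallel paths, each consisting of two edges of half its length. The final gadget has total cost $2^h$.

Let $P_0$ be the initial edge. Obtain $P_s$ from $P_{s-1}$ by choosing one of the two replacements of each edge, independently and uniformly. Round 0 requests the far end of $P_0$, and round $s\ge1$ requests the $2^{s-1}$ new vertices of $P_s$. Let $G_s$ be the set of final edges descended from $P_s$.

OPT takes $P_h$ in each gadget. In gadget $i$, this path has cost 1 and contains $2^{h_i}\le b_i$ terminals. Its edges have $\eta_e\le k(2^{h_i}-1)/k\le a_i$.

By the end of round $s$, the algorithm owns edges of cost at least $1/2$ in $G_s$. This is clear for $s=0$. For $s\ge1$, each new terminal must reach one of its two neighbors on $P_s$. That takes length $2^{-s}$ among the descendants of its two edges of $P_s$, and these edge sets are disjoint for different new terminals.

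**The cost of an algorithm.** Fix a gadget in either construction. Let $A_s$ be the cost of the items owned in $G_s$ at the end of round $s$. Let $C_s$ be the connection cost of that round, which is 0 for Steiner tree. We have shown that $A_s+C_s\ge1/2$.

Count purchases made before the gadget starts as part of its round 0. Conditioned on the history, an item bought in round $s'\le s$ lies in $G_s$ with probability at most $2^{s'-s}$. Hence $\sum_s\mathbb E[A_s]$ is at most twice the expected cost of the items bought in the gadget. The gadget therefore costs the algorithm at least $(h+1)/4$ in expectation. Summing over the gadgets proves both parts. □
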